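# Markov Random Fields with Independent Hodge Components: Rigidity on Networks without Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colored Markov Random Fields (CMRFs) describe Gaussian edge signals whose precision matrix is a multiple of the identity, corrected by one term per vertex and one per triangle. These signals have two properties that make sense for any distribution: only edges sharing a vertex interact directly, and the irrotational component is independent of the divergence-free one. We ask which other distributions have both properties. The answer is governed by the splits of the network, in the sense of Cunningham. On a network with at least five vertices and no split, every positive continuous density with the two properties is an isotropic Gaussian factor times one factor for each divergence and each curl. Triangles, colors and homogeneous noise are then consequences of the two properties, and any harmonic component must be white Gaussian noise. If such a network has a split, the conclusion already fails for Gaussian signals. We also count the free parameters of the Gaussian solutions exactly, on every connected network.

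## I. Introduction

A Markov Random Field (MRF) can be specified by a formula for its density or by a list of independence statements. For positive densities, the Hammersley–Clifford theorem shows that the two descriptions agree [1]. In the Gaussian case, this is what justifies modeling with sparse precision matrices [2]: accepting the independence statements commits one to the formula.

Flows on the edges of a network carry additional structure. Topological Signal Processing decomposes them into irrotational, solenoidal and harmonic components [3]. These components often have different physical causes, so it is natural to model them as independent.

Several probabilistic models are built around this decomposition. The work in [4] adds independent Gaussian processes supported on the Hodge subspaces, while [5] studies stationary signals obtained by topological filtering of white noise. Sparse precision matrices that weight divergence and curl separately are constructed in [6]. The Simplicial Gaussian Model (SGM) of [7] combines latent vertex and triangle variables with edge noise of constant variance. Finally, Marinucci et al. [8] represent the SGM by a CMRF, whose links are colored by the type of interaction, and prove that color separation implies marginal independence. They leave non-Gaussian signals and the harmonic component for future work.

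All of these works start from a formula and derive its properties. We have not found the reverse question in the literature: *which nearest-neighbor MRFs on the edges of a network have independent Hodge components?* We show that, among connected networks with at least five vertices, the SGM with arbitrary divergence and curl potentials is the only answer exactly when the network has no split (Theorem 1). We compute the dimension of the Gaussian solutions on every connected network (Theorem 2). We also show that, in the absence of cut vertices, non-Gaussianity can enter only through single divergences and curls (Theorem 3).

These results resemble the Kac–Bernstein and Darmois–Skitovich theorems [9], in which two independence assumptions force Gaussianity. There the coordinates are independent, whereas here they are only Markov. Our proof leads to linear equations that, modulo two, are essentially the homogeneous form of Naji's equations for circle graphs [10], [11]. Traldi [12, Thm. 21] determined the solutions of Naji's equations on prime circle graphs. Our Lemma 2 follows his induction and applies to all prime graphs.

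## II. Background

**Networks and incidence matrices.** A *network* is a finite connected simple graph $\Gamma=(\mathcal V,\mathcal E)$ with $n\ge3$ vertices. Its adjacency matrix $\mathbf A$ has columns $\mathbf a_v$, and $\mathbf e_v$ is the standard basis vector at $v$. We let $\mathcal T$ be the set of all 3-cliques and work on the simplicial complex $(\mathcal V,\mathcal E,\mathcal T)$. Models with fewer triangles are obtained by setting coefficients to zero.

Let $\mathbf 1_{uw}=-\mathbf 1_{wu}\in\mathbb R^{\mathcal E}$ be the unit flow from $u$ to $w$ along the edge $uw$. The incidence matrix $\mathbf B_1$ is defined by $\mathbf B_1\mathbf 1_{uw}=\mathbf e_w-\mathbf e_u$, and we put $\mathbf b_v=\mathbf B_1^\top\mathbf e_v$. The column $\mathbf c_t$ of $\mathbf B_2$ is the unit flow around the triangle $t$. Thus $\mathbf b_v^\top\mathbf x$ is the *divergence* of $\mathbf x$ at $v$, $\mathbf c_t^\top\mathbf x$ is its *curl* on $t$, and $\mathbf b_v^\top\mathbf c_t=0$.

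**Hodge decomposition.** With $\mathbf L_1=\mathbf B_1^\top\mathbf B_1+\mathbf B_2\mathbf B_2^\top$, there is an orthogonal decomposition
$$\mathbb R^{\mathcal E}=\operatorname{im}\mathbf B_1^\top\oplus\operatorname{im}\mathbf B_2\oplus\ker\mathbf L_1 .$$
We write $\mathbf P$ for the orthogonal projector onto $\operatorname{im}\mathbf B_1^\top$, and $\mathbf Q=\mathbf I-\mathbf P$ for the one onto $\ker\mathbf B_1$.

**Colored Markov Random Fields.** The edge signals of [7], [8] are Gaussian with precision matrix
$$\boldsymbol\Omega=k\mathbf I-\sum_{v\in\mathcal V}d_v\,\mathbf b_v\mathbf b_v^\top-\sum_{t\in\mathcal T}d_t\,\mathbf c_t\mathbf c_t^\top, \tag{1}$$
where $d_v,d_t\ge0$. Call a vertex or triangle *active* if its coefficient is nonzero. The CMRF has node set $\mathcal E$. Two edges are joined by a *lower* link if they share an active vertex, and by an *upper* link if they lie in an active triangle. By [8, Thm. 1], the global Markov property holds in this graph, and edge sets joined by no monochromatic path are independent.

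**Splits.** A *split* is a partition $\mathcal V=U\cup W$ with $|U|,|W|\ge2$ such that the submatrix $\mathbf A_{U,W}$ has rank at most one. Over any field, this means that the edges between the two sides are exactly the pairs in $U'\times W'$, for some *frontiers* $U'\subseteq U$ and $W'\subseteq W$. A network is *prime* if $n\ge5$ and it has no split. When $n\ge5$, a cut vertex yields a split, so prime networks are 2-connected.

The *parts* of a split are the networks $\Gamma_1$ and $\Gamma_2$ obtained by adding to $\Gamma[U]$ and $\Gamma[W]$ one *marker* vertex each, adjacent to the respective frontier. The split is *strong* if no other split *crosses* it, that is, divides both $U$ and $W$ into two nonempty sets. We use the following result of Cunningham [13].

> **(C)** A network without a strong split is prime, complete, or a star.

Cutting repeatedly along strong splits therefore ends with networks of these three kinds, the *pieces* of the split decomposition.

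**Local complementation.** Local complementation at $z$ complements the subgraph induced on the neighbors of $z$. Graphs related by a sequence of such operations are *locally equivalent*. We use the following results of Bouchet [14].

> **(B)** Local complementation preserves primality. Every prime graph on five vertices is locally equivalent to the 5-cycle. Every larger prime graph is locally equivalent to a graph that stays prime after the deletion of some vertex.

## III. Hodge–Markov Random Fields

**Hodge–Markov fields.** A random edge signal $\mathbf x$ with a positive continuous density $p$ on $\mathbb R^{\mathcal E}$ is a *Hodge–Markov field* if:

- **(M)** $x_e$ and $x_{e'}$ are conditionally independent given the other variables whenever the edges $e,e'$ have no common vertex;
- **(H)** $\mathbf P\mathbf x$ and $\mathbf Q\mathbf x$ are independent.

Neither condition mentions triangles. If $\ker\mathbf L_1=\{0\}$, as assumed in [8], then (H) says that the vector of divergences is independent of the vector of curls.

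Call a symmetric matrix indexed by $\mathcal E$ *local* if it vanishes on pairs of disjoint edges, and define
$$\mathcal A=\{\mathbf M\text{ local}:\mathbf M\mathbf P=\mathbf P\mathbf M\},\qquad 
\mathcal S=\operatorname{span}\{\mathbf I,\ \mathbf b_v\mathbf b_v^\top,\ \mathbf c_t\mathbf c_t^\top\}.$$
A Gaussian signal is Hodge–Markov if and only if its precision matrix lies in $\mathcal A$. Clearly $\mathcal S\subseteq\mathcal A$.

A local matrix is specified freely by its diagonal and its *corner values*
$$m_u(v,w)=\mathbf 1_{uv}^\top\mathbf M\,\mathbf 1_{uw},$$
where $v,w$ are distinct neighbors of $u$. We put $m_u(v,w)=0$ if $v$ or $w$ is not a neighbor of $u$. The matrix $\mathbf b_u\mathbf b_u^\top$ has value $1$ at the corners at $u$, and $\mathbf c_t\mathbf c_t^\top$ has value $-1$ at the three corners of $t$. Their other corner values are zero.

The inclusion $\mathcal S\subseteq\mathcal A$ can be strict. On the octahedron, exchanging two antipodal vertices $z,z'$ acts on flows by a matrix $\mathbf R\in\mathcal A$. Any other vertex $u$ has two corners that lie in no triangle, and $\mathbf R$ takes the values $1$ and $0$ on them. A matrix in $\mathcal S$ takes equal values there. Hence $\mathbf I+\frac12\mathbf R$ is a Hodge–Markov precision matrix not of the form (1).

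In this example, $\{z,z'\}$ is one side of a split. Our main result shows that splits are the only obstruction.

**Theorem 1.** *For a network $\Gamma$ with $n\ge5$, the following are equivalent:*

1. *$\Gamma$ has no split.*
2. *Every Gaussian Hodge–Markov field on $\Gamma$ has a precision matrix of the form (1), with real coefficients.*
3. *Every Hodge–Markov field on $\Gamma$ has a density*
$$p(\mathbf x)\propto\exp\Big(-\frac k2\|\mathbf x\|^2+\mathbf h^\top\mathbf x+\sum_{v\in\mathcal V}f_v(\mathbf b_v^\top\mathbf x)+\sum_{t\in\mathcal T}g_t(\mathbf c_t^\top\mathbf x)\Big), \tag{2}$$
*with $k\in\mathbb R$, $\mathbf h\in\ker\mathbf L_1$, and continuous $f_v,g_t:\mathbb R\to\mathbb R$.*

The sign constraints of [8] come from its latent-variable construction and do not follow from (M) and (H). We derive Theorem 1 from two results, the first of which counts the Gaussian solutions.

**Theorem 2.** *If the pieces of the split decomposition of $\Gamma$ have $n_1,\dots,n_s$ vertices, then*
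$$\dim\mathcal A=1+|\mathcal T|+\sum_{i\text{ prime}}n_i+\sum_{i\text{ complete or star}}\Big(\binom{n_i}{2}-1\Big). \tag{3}$$

We put $\nu(\Gamma)=\dim\mathcal A-|\mathcal T|-1$ and compute it in three steps.

**Reduction to vertex equations.** Over a field $\mathbb F$, consider the bivectors $\ell_v=\mathbf e_v\wedge\mathbf a_v$ in the exterior algebra of $\mathbb F^{\mathcal V}$. For scalars $\theta_v$,
$$\sum_v\theta_v\ell_v=\sum_{\{i,j\}\in\mathcal E}(\theta_i-\theta_j)\,\mathbf e_i\wedge\mathbf e_j. \tag{4}$$
Let $\mathcal Z_{\mathbb F}$ be the space of families $(\phi_v)_{v\in\mathcal V}$ of vectors in $\mathbb F^{\mathcal V}$ such that
$$\sum_v\ell_v\wedge\phi_v=0. \tag{5}$$
In coordinates, (5) says that for all distinct $u,v,w$,
$$A_{uw}\big(\phi_w(v)-\phi_u(v)\big)+A_{wv}\big(\phi_v(u)-\phi_w(u)\big)+A_{vu}\big(\phi_u(w)-\phi_v(w)\big)=0. \tag{6}$$

**Lemma 1.** *We have $\nu(\Gamma)=\dim\mathcal Z_{\mathbb R}-2n$. Moreover, every local matrix with $\mathbf B_1\mathbf M=0$ is a linear combination of the $\mathbf c_t\mathbf c_t^\top$.*

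*Proof.* A symmetric $\mathbf M$ commutes with $\mathbf P$ if and only if it preserves $\ker\mathbf B_1$. This holds if and only if $\mathbf B_1\mathbf M=\boldsymbol\Phi\mathbf B_1$ for some $n\times n$ matrix $\boldsymbol\Phi$. In terms of the columns $\phi_v$ of $\boldsymbol\Phi$, the condition is
$$\mathbf B_1\mathbf M\,\mathbf 1_{uw}=\phi_w-\phi_u\qquad(uw\in\mathcal E). \tag{7}$$
The columns are determined by $\mathbf M$ up to a common vector. So the solutions $(\mathbf M,\boldsymbol\Phi)$ of (7) with $\mathbf M$ local form a space of dimension $\dim\mathcal A+n$.

We now fix $\boldsymbol\Phi$ and solve for $\mathbf M$. The entry of (7) at $v\notin\{u,w\}$ reads
$$m_u(v,w)-m_w(v,u)=\phi_w(v)-\phi_u(v).$$
These equations decouple over the triples $\{u,v,w\}$.

- A triple spanning one edge gives one equation and no unknown.
- A triple spanning two edges gives two equations in one unknown.
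- A triangle gives three equations, of rank two, in three unknowns.

In each case the solvability condition is (6), and only a triangle leaves a free parameter.

Summing all entries of (7) shows that $\phi_u$ and $\phi_w$ must have equal coordinate sums. Given this, the entry at $u$ follows from the others. The entry at $w$ determines the diagonal entry of $\mathbf M$ at $uw$, which occurs in no remaining equation.

Thus $\boldsymbol\Phi$ is admissible if and only if it lies in $\mathcal Z_{\mathbb R}$ and has equal column sums. The latter requirement imposes $n-1$ independent conditions, because the entries $\phi_v(v)$ do not occur in (6). Hence
$$\dim\mathcal A+n=\dim\mathcal Z_{\mathbb R}-(n-1)+|\mathcal T|,$$
which is the first claim. For $\boldsymbol\Phi=0$, the solution space has dimension $|\mathcal T|$. It contains the matrices $\mathbf c_t\mathbf c_t^\top$, which are independent because they occupy different corners. ∎

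**Prime networks.** Let $\Pi_v=\operatorname{span}\{\mathbf e_v,\mathbf a_v\}$. Since $\sum_v\ell_v=0$, any family with $\phi_v\in\mathbf r+\Pi_v$, for a common vector $\mathbf r$, solves (5). We call these solutions *trivial*. They form a space of dimension at most $3n$.

**Lemma 2.** *If $\Gamma$ is prime, then the matrices $\mathbf I$, $\mathbf b_v\mathbf b_v^\top$, $\mathbf c_t\mathbf c_t^\top$ form a basis of $\mathcal A$. In particular, $\nu(\Gamma)=n$.*

*Proof.* We first show, by induction on $n$, that every solution over $\mathbb F_2$ is trivial.

This property is invariant under local complementation at $z$, by a change of basis familiar from isotropic matroids [15]. Consider the automorphism that sends $\mathbf e_z$ to $\mathbf e_z+\mathbf a_z$ and fixes the other $\mathbf e_v$. If $v$ is adjacent to $z$, it sends $\mathbf a_v$ to $\mathbf a_v+\mathbf a_z=\mathbf a'_v+\mathbf e_v$, where primes refer to the new graph. Otherwise it fixes $\mathbf a_v=\mathbf a'_v$. It therefore sends every $\ell_v$ to $\ell'_v$ and every $\Pi_v$ to $\Pi'_v$.

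For $n=5$, (B) lets us take the cycle on $\mathbb Z/5$. Eq. (6) for the triple $\{i,i+2,i+3\}$ gives $\phi_{i+2}(i)=\phi_{i+3}(i)=:r_i$. After subtracting $\mathbf r$, we have $\phi_u(v)=0$ for distinct nonadjacent $u,v$. The triple $\{i-1,i,i+1\}$ then gives $\phi_i(i-1)=\phi_i(i+1)$, so $\phi_i\in\Pi_i$.

For $n\ge6$, (B) lets us assume that $\Gamma-z$ is prime. By (6), a solution on $\Gamma$ restricts to a solution on $\Gamma-z$, which is trivial by induction. Subtracting a trivial solution on $\Gamma$, we may assume that $\phi_v=\theta_v\mathbf e_z$ for all $v\ne z$. Put $\psi=\phi_z$ and $\mathbf q=\mathbf a_z$. Eq. (6) with $w=z$ becomes
$$(\theta_v-\theta_u)A_{uv}=q_u\psi_v-q_v\psi_u\qquad(u,v\neq z). \tag{8}$$

Since $\theta$ takes at most two values, it has a level set $U\subseteq\mathcal V\setminus\{z\}$ with $|U|\ge2$. By (8), the restrictions of $\mathbf q$ and $\psi$ to $U$ span a space of dimension at most one. Again by (8), this space contains the column $\mathbf A_{U,v}$ for every $v\notin U\cup\{z\}$. It also contains $\mathbf A_{U,z}=\mathbf q|_U$. As $\Gamma$ has no split, we must have $U=\mathcal V\setminus\{z\}$.

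So $\theta$ is constant, and $\psi|_U$ is a multiple of $\mathbf q|_U\ne0$. The solution is therefore trivial, with $\mathbf r=\theta\mathbf e_z$. This completes the induction.

The system (6) has integer coefficients, so its real rank is at least its rank modulo two. Hence $\dim\mathcal Z_{\mathbb R}\le3n$, and Lemma 1 gives $\dim\mathcal A\le1+n+|\mathcal T|$.

It remains to check that the listed matrices are independent. Suppose that the right side of (1) is zero. Its corner values give $d_u=d_t$ whenever $u\in t$, and $d_u=0$ whenever $u$ has two nonadjacent neighbors. Now let the neighbors of $u$ be pairwise adjacent. Since $\Gamma$ is connected and not complete, some neighbor $v$ of $u$ has a neighbor at distance two from $u$, so $d_v=0$. As $u$ has degree at least two, $u$ and $v$ lie in a common triangle, so $d_u=0$. Thus all $d_u$ vanish, and then so do all $d_t$ and $k$. ∎

**Cutting along a split.** The last step shows that $\nu$ is additive.

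**Lemma 3.** *If $\Gamma_1,\Gamma_2$ are the parts of a strong split $(U,W)$, then $\nu(\Gamma)=\nu(\Gamma_1)+\nu(\Gamma_2)$.*

*Proof.* Let $\mathcal R(\Gamma)=\sum_v\ell_v\wedge\mathbb R^{\mathcal V}$. By Lemma 1 and rank–nullity,
$$\nu(\Gamma)=n(n-2)-\dim\mathcal R(\Gamma). \tag{9}$$
Let $\mathbf u,\mathbf w$ be the indicator vectors of the frontiers, and put $H=\operatorname{span}\{\mathbf u,\mathbf w\}$. Choose complements with $\mathbb R^U=X\oplus\mathbb R\mathbf u$ and $\mathbb R^W=Y\oplus\mathbb R\mathbf w$. For $S\subseteq\mathcal V$, write
$$\ell(S)=\sum_{v\in S}\ell_v=\sum_{i\in S,\,j\notin S}A_{ij}\,\mathbf e_i\wedge\mathbf e_j .$$

By (4), the $\ell_v$ with $v\in U$ are independent, and their sum is $\mathbf u\wedge\mathbf w$. Their span therefore has the form $F_1\oplus\mathbb R(\mathbf u\wedge\mathbf w)$, where
$$F_1\subseteq(X\wedge X)\oplus(X\wedge H),\qquad\dim F_1=\dim X.$$
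Identify the marker of $\Gamma_1$ with $\mathbf w$. The bivectors of $\Gamma_1$ then become these same $\ell_v$, together with $\mathbf w\wedge\mathbf u$, and $\mathcal R(\Gamma_1)$ becomes a subspace of $\bigwedge^3(X\oplus H)$. Define $F_2$ and embed $\mathcal R(\Gamma_2)$ in the same way.

Since $\mathbf u\wedge\mathbf w\wedge X\subseteq\mathcal R(\Gamma_1)$ and $\mathbf u\wedge\mathbf w\wedge Y\subseteq\mathcal R(\Gamma_2)$, we obtain
$$\mathcal R(\Gamma)=\mathcal R(\Gamma_1)\oplus\mathcal R(\Gamma_2)\oplus(F_1\wedge Y+F_2\wedge X).$$
To see that the sum is direct, note that $\bigwedge^3H=0$. So the monomials of the three summands contain, respectively, factors from $X$ but not $Y$, from $Y$ but not $X$, and from both.

Both $F_1\wedge Y$ and $F_2\wedge X$ have dimension $\dim X\dim Y$. The networks $\Gamma_1,\Gamma_2,\Gamma$ have $\dim X+2$, $\dim Y+2$ and $\dim X+\dim Y+2$ vertices. Substituting in (9) gives
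$$\nu(\Gamma)=\nu(\Gamma_1)+\nu(\Gamma_2)+\dim J,\qquad J=(F_1\wedge Y)\cap(F_2\wedge X).$$

Suppose that $J\neq0$. We construct a crossing split. Put $J_1=F_1\cap(X\wedge H)$. Every monomial in $J$ has exactly one factor from each of $X$, $H$ and $Y$. Hence $J\subseteq J_1\wedge Y$, and $J_1\ne0$.

Take a nonzero $\omega=\sum_{v\in U}\theta_v\ell_v$ in $J_1$. The function $\theta$ is not constant, since $\mathbf u\wedge\mathbf w\notin X\wedge H$. Write $\omega=\mathbf u\wedge\psi+\chi\wedge\mathbf w$ with $\psi,\chi\in\mathbb R^U$. Comparing with (4) gives $\chi_i=\theta_iu_i$ and
$$(\theta_i-\theta_j)A_{ij}=u_i\psi_j-u_j\psi_i\qquad(i,j\in U). \tag{10}$$
Say that a vector $\lambda$ *divides* the bivectors of the form $\mathbf y\wedge\lambda$. We claim that some $\lambda\in\{\mathbf u,\mathbf w,\mathbf u+\mathbf w\}$ divides both $\omega$ and $\ell(S_1)$, for some level set $S_1$ of $\theta$.

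*Case 1: $\theta$ has a constant value $\theta_*$ on $U'$.* Then $\chi=\theta_*\mathbf u$, so $\mathbf u$ divides $\omega$. Let $S_1$ be a level set disjoint from $U'$. For $j\in S_1$ and $i\in U\setminus S_1$, (10) gives $A_{ij}=u_i\psi_j/(\theta_*-\theta_j)$. Also, $j$ has no neighbor in $W$. So $\mathbf u$ divides $\ell(S_1)$.

*Case 2: $\theta$ is not constant on $U'$.* By (10), any two of the points $(\theta_i,\psi_i)$, $i\in U'$, lie on a line of slope $0$ or $-1$. Three noncollinear points would determine three slopes. So all these points lie on one line, of slope $-\sigma$ with $\sigma\in\{0,1\}$.

For $j\in U\setminus U'$ we have $\psi_j=0$, since otherwise (10) would give $\theta_i=\theta_j+\psi_j$ for every $i\in U'$. It follows that $A_{ij}=\sigma u_iu_j$ for all $i,j\in U$ with $\theta_i\ne\theta_j$. Every level set $S$ thus satisfies
$$\ell(S)=\mathbf u|_S\wedge(\sigma\mathbf u+\mathbf w).$$
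Since $\omega$ is a linear combination of these bivectors, the claim holds with $\lambda=\sigma\mathbf u+\mathbf w$.

A real vector space is not a union of three proper subspaces, so a single $\lambda_1$ divides every element of $J_1$. A nonzero element of $X\wedge H$ is divisible by at most one direction in $H$. By the claim, $\lambda_1$ therefore also divides $\ell(S_1)$ for some nonempty $S_1\subsetneq U$. The same argument on $W$ gives $\lambda_2$ and a nonempty $S_2\subsetneq W$.

Now $J$ lies in both $X\wedge\lambda_1\wedge Y$ and $X\wedge\lambda_2\wedge Y$, so $\lambda_1=\lambda_2$. This vector divides $\ell(S)$ for $S=S_1\cup S_2$. The skew-symmetric matrix of $\ell(S)$ thus has rank at most two. Its rank is also $2\operatorname{rank}\mathbf A_{S,\mathcal V\setminus S}$. Hence $S$ defines a split crossing $(U,W)$, a contradiction. ∎

*Proof of Theorem 2.* By (C) and Lemma 3, it suffices to compute $\nu$ on the pieces. Prime pieces are covered by Lemma 2. On a star, $\mathbf P=\mathbf I$ and every symmetric matrix is local, so $\nu=\binom n2-1$. On a complete graph, $\ell_v=\mathbf e_v\wedge\sum_u\mathbf e_u$. Hence $\dim\mathcal R=\binom{n-1}2$, and (9) again gives $\nu=\binom n2-1$. ∎

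**Non-Gaussian fields.** The second result reduces general densities to the Gaussian case. It holds whether or not the network has splits.

**Theorem 3.** *Let $\Gamma$ be 2-connected, with $n\ge4$. A positive continuous density $p$ is Hodge–Markov if and only if*
$$p(\mathbf x)\propto\exp\Big(-\frac12\mathbf x^\top\mathbf M\mathbf x+\mathbf h^\top\mathbf x+\sum_vf_v(\mathbf b_v^\top\mathbf x)+\sum_tg_t(\mathbf c_t^\top\mathbf x)\Big) \tag{11}$$
*for some $\mathbf M\in\mathcal A$, $\mathbf h\in\ker\mathbf L_1$ and continuous $f_v,g_t$.*

*Proof.* The exponent in (11) is a sum of terms, none of which involves two disjoint edges. It is also a function of $\mathbf P\mathbf x$ plus a function of $\mathbf Q\mathbf x$. This proves sufficiency. We prove necessity in four steps.

*1) A local matrix $\mathbf N$ with $\mathbf N\mathbf Q=0$ is a combination of the $\mathbf b_v\mathbf b_v^\top$.* Let $v,w,w'$ be distinct neighbors of $u$, and suppose that some path joins $w$ to $w'$ while avoiding $u$ and $v$. Close this path through $u$, and let $\boldsymbol\gamma$ be the unit flow around the resulting cycle. Then the corner values of $\mathbf N$ satisfy
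$$0=\mathbf 1_{uv}^\top\mathbf N\boldsymbol\gamma=m_u(v,w)-m_u(v,w').$$

Since $\Gamma-u$ is connected, any three neighbors of $u$ lie in a minimal subtree of $\Gamma-u$, and at least two of them are leaves of it. Using each of these two leaves as $v$ shows that the three corner values agree. So all corners at $u$ have a common value $\alpha_u$. The matrix $\mathbf N-\sum_u\alpha_u\mathbf b_u\mathbf b_u^\top$ is diagonal and annihilates every cycle flow. It is zero because every edge lies on a cycle.

*2) Removing a quadratic form.* Let $\eta=\log p$. Conditions (M) and (H) make the corresponding mixed second differences of $\eta$ vanish almost everywhere, and hence everywhere by continuity. In particular, $\eta=\eta_d+\eta_u-\eta(0)$, where $\eta_d(\mathbf x)=\eta(\mathbf P\mathbf x)$ and $\eta_u(\mathbf x)=\eta(\mathbf Q\mathbf x)$.

We take derivatives in the sense of distributions. For disjoint edges $e,e'$,
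$$\partial_e\partial_{e'}\eta_d=-\partial_e\partial_{e'}\eta_u .$$
The left side is invariant under translations in $\operatorname{im}\mathbf Q$, and the right side under translations in $\operatorname{im}\mathbf P$. Both sides are therefore constant.

Let $\mathbf N_d$ and $\mathbf N_u$ be the Hessians of $\eta_d$ and $\eta_u$, paired with a fixed test function of integral one. Then $\mathbf M=-(\mathbf N_d+\mathbf N_u)$ lies in $\mathcal A$. Put
$$F=\eta_d-\tfrac12\mathbf x^\top\mathbf N_d\mathbf x,\qquad G=\eta_u-\tfrac12\mathbf x^\top\mathbf N_u\mathbf x .$$
These functions depend only on $\mathbf P\mathbf x$ and $\mathbf Q\mathbf x$, respectively, and their Hessians are local. Applying step 1 and Lemma 1 after pairing with test functions, we find distributions $\alpha_v,\beta_t$ such that
$$\nabla^2F=\sum_v\alpha_v\mathbf b_v\mathbf b_v^\top,\qquad\nabla^2G=\sum_t\beta_t\mathbf c_t\mathbf c_t^\top .$$

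*3) Each coefficient depends on one variable.* For distinct vertices $u,w$, let $D_{uw}$ be the derivative along a flow with divergence $\mathbf e_w-\mathbf e_u$. For distinct $u,v,w,z$,
$$D_{vu}D_{vw}F=\alpha_v,\qquad D_{vu}D_{wz}F=0.$$
Given $v,w,z$, a fourth vertex $u$ exists because $n\ge4$. So $D_{wz}\alpha_v=0$ for all distinct $w,z\neq v$. These directions, together with $\ker\mathbf B_1$, span $\mathbf b_v^\perp$. Thus $\alpha_v$ is a distribution in the single variable $\mathbf b_v^\top\mathbf x$.

Next, orient the edges $e_1,e_2,e_3$ of $t$ along $\mathbf c_t$. Then $\beta_t=\partial_{e_i}\partial_{e_j}G$ for all $i\ne j$, so $\partial_{e_i}\beta_t=\partial_{e_1}\partial_{e_2}\partial_{e_3}G$ does not depend on $i$. Any other edge $e$ is disjoint from some $e_i$, so $\partial_e\beta_t=0$. Thus $\beta_t$ depends only on $\mathbf c_t^\top\mathbf x$.

Let $f_v$ and $g_t$ be second primitives of these one-variable distributions. Then
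$$\eta+\tfrac12\mathbf x^\top\mathbf M\mathbf x-\sum_vf_v(\mathbf b_v^\top\mathbf x)-\sum_tg_t(\mathbf c_t^\top\mathbf x)$$
has zero Hessian and is affine. The nonharmonic part of its linear term can be absorbed into the $f_v$ and $g_t$. This gives (11).

*4) Continuity.* The vectors $\mathbf b_v,\mathbf c_t$ are pairwise nonparallel. Fix one of them, $\mathbf s$, with potential $f$. For every other one, $\mathbf s'$, choose $\mathbf y$ orthogonal to $\mathbf s'$ with $\mathbf s^\top\mathbf y=1$. Let $K_{\mathbf s'}$ average translations along $\mathbf y$ against a smooth, compactly supported probability density on $\mathbb R$.

The operator $\prod_{\mathbf s'}(1-K_{\mathbf s'})$ preserves continuity and annihilates all the other potentials. It changes $f$ by a smooth function. The sum of all the potentials is continuous, so $f$ is continuous. ∎

*Proof of Theorem 1.* 1) ⇒ 3). A prime network is 2-connected, so Theorem 3 applies. By Lemma 2, $\mathbf M$ has the form (1). Absorbing its vertex and triangle terms into $f_v$ and $g_t$ gives (2).

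3) ⇒ 2). Write a Gaussian density in the form (2), mollify its logarithm, and take the Hessian. The result is $-\boldsymbol\Omega$, and it lies in $\mathcal S$.

2) ⇒ 1). Suppose that $\Gamma$ has a split. If it has only one piece, it is complete or a star, and $\nu=\binom n2-1>n$. Otherwise it has $s\ge2$ pieces, with $\sum_in_i=n+2(s-1)$. Each piece contributes at least $n_i-1$ to (3), with equality only if $n_i=3$. So $\nu\ge n+s-2$, and $\nu=n$ would force $s=2$ and $n=4$.

In both cases $\dim\mathcal A>1+n+|\mathcal T|\ge\dim\mathcal S$. For $\mathbf M\in\mathcal A\setminus\mathcal S$ and small $\varepsilon>0$, the precision matrix $\mathbf I+\varepsilon\mathbf M$ violates 2). ∎

The bound $n\ge5$ is needed: the 4-cycle has a split, yet $\dim\mathcal A=\dim\mathcal S=5$.

## IV. Colors and Holes on Prime Networks

**Which networks are prime.** In a 2-connected network, both frontiers of a split have at least two vertices. Hence every 2-connected network with $n\ge5$ and no 4-cycle is prime.

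In a planar network, some frontier has at most two vertices, because there is no $K_{3,3}$. If the network is 3-connected, that frontier must be a whole side. So every 3-connected planar network with $n\ge5$, including every triangulated sphere of that size, is prime unless two of its vertices have the same neighbors apart from each other. Table I lists some exact parameter counts.

**Table I.** Free parameters of centered Gaussian edge signals.

| Network | Prime | (M) alone | (M) and (H) | Form (1) |
|---|---|---|---|---|
| Icosahedron | yes | 150 | 33 | 33 |
| Petersen graph | yes | 45 | 11 | 11 |
| Octahedron | no | 48 | 17 | 15 |
| $K_{3,3}$ | no | 27 | 11 | 7 |
| $K_5$ | no | 40 | 20 | 15 |

Returning to the octahedron, its pieces are one triangle and three stars on three vertices. Eq. (3) gives $1+8+4\cdot2=17$, so the form (1) misses exactly two parameters.

**Recovering the CMRF.** For a density of the form (2), call a vertex or triangle *active* if its potential is not affine, and define the colored graph as in Sec. II.

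**Corollary 1.** *Let $\mathbf x$ be a Hodge–Markov field on a prime network, Gaussian or not. Then:*

1. *The law of $\mathbf x$ determines $k$ and the colored graph.*
2. *The global Markov property holds in this graph, and disjoint edge sets joined by no monochromatic path are independent.*
3. *If $\ker\mathbf L_1\ne\{0\}$, then $k>0$. The harmonic component of $\mathbf x$ is independent of the rest and is Gaussian, with covariance $k^{-1}\mathbf I$ on $\ker\mathbf L_1$.*

*Proof.* 1) By Lemma 2, the Hessian of $\log p$ determines $k$, $f_v''$ and $g_t''$.

2) The density factorizes over cliques of the colored graph, which gives the global Markov property [1]. Now let $\mathcal E_A$ and $\mathcal E_B$ be joined by no monochromatic path. Call an active vertex *reached* if one of its edges is joined to $\mathcal E_A$ by a lower path, possibly of length zero. Define reached triangles using upper paths. Let $K$ be spanned by the coordinate vectors of $\mathcal E_A$ and by the reached $\mathbf b_v$ and $\mathbf c_t$.

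Two active simplices of the same order share no edge if only one of them is reached, and $\mathbf b_v^\top\mathbf c_t=0$ always. Unreached active simplices are incident to no edge of $\mathcal E_A$, and reached ones to no edge of $\mathcal E_B$. So $K^\perp$ contains the unreached active vectors and the coordinate vectors of $\mathcal E_B$. By (2), the projections of $\mathbf x$ onto $K$ and $K^\perp$ are independent. They determine $\mathbf x_{\mathcal E_A}$ and $\mathbf x_{\mathcal E_B}$, respectively.

3) The harmonic component $\mathbf x_H$ enters (2) only through the factor $\exp(-\frac k2\|\mathbf x_H\|^2+\mathbf h^\top\mathbf x_H)$, which must be integrable. ∎

## V. Conclusions

We characterized the edge MRFs with independent Hodge components. On prime networks, the two independence assumptions force the structure underlying CMRFs, while each split that is present contributes to the exact count (3). The results also delimit the two extensions proposed in [8]. As long as (M) and (H) are kept on a prime network, the only non-Gaussian freedom lies in the divergence and curl potentials, and the harmonic component can only be white Gaussian noise with a free mean.

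Our results assume a positive continuous density, nearest-neighbor interactions and the unweighted Hodge decomposition. Longer-range fields, such as the higher-order Matérn models of [6], weighted inner products and signals on higher-dimensional simplices remain open.
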